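\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pmix}{P_{\rm mix}}

\begin{document}

\title{Multipartite bound information and its activation\\
from three bits that are not all equal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Ac\'{\i}n, Cirac and
Masanes that tripartite bound information exists and can be activated. Three
honest parties hold random bits that are not all equal, and an eavesdropper is
told two of the three pairwise sums. Each of the three resulting distributions
yields no secret key and cannot be created by public communication. Yet one
copy of each gives, with probability $1/108$, a perfect secret bit common to
the three parties. The same test, followed by linear hashing, extracts a key at
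a positive rate from the uniform mixture of the three distributions. The proof
needs no entropy inequality and no error correction.
\end{abstract}

\maketitle

In Maurer's model of key agreement \cite{Maurer}, some honest parties and an
eavesdropper receive many samples of correlated random variables. The honest
parties try to turn their samples into a secret key by local operations and
public communication (LOPC). This task has a close quantum relative, the
distillation of entanglement, where some states are {\sl bound}: entanglement
is needed to prepare them, but no pure entanglement can be recovered
\cite{bound}. Gisin and Wolf asked whether secrecy can be bound in the same
way, and called the phenomenon bound information \cite{GW}.

\bigskip

Ac\'{\i}n, Cirac and Masanes showed that it occurs for three honest parties
\cite{ACM}, starting from three-qubit states of D\"ur and Cirac \cite{DC}. They
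also showed that it can be activated: a mixture of three such distributions
yields a key. Their proof bounds the key rate by the intrinsic information
\cite{MW}, and obtains the key from a long repetition code followed by error
correction and privacy amplification. Ref.~\cite{MA} extends this method to any
number of parties. Prettico and Bae gave a four-party example, also certified
by the intrinsic information, which five parties can activate with finitely
many copies \cite{PB}. Recently, Pauwels, Gisin and Renner found bipartite
bound information by comparing eavesdroppers in the less-noisy order
\cite{PGR}. They leave its activation open.

\bigskip

Here we give an elementary proof of the tripartite theorem, activation
included. We take the three distributions of Ref.~\cite{ACM} and flip a
different party's bit in each. After this change {\sl the honest parties see
the same distribution in all three cases}, and only the eavesdropper's
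knowledge varies. Mixing then adds no noise to the honest data, and a fixed
test on three copies produces a common bit with no errors at all. The two
impossibility statements that define bound information both follow from one
standard fact about public discussion, which we prove below. We begin with the
definitions.

\bigskip

Alice, Bob, Clare and the eavesdropper Eve receive $N$ independent samples of
$A$, $B$, $C$ and $E$, distributed according to $P(A,B,C,E)$. In an LOPC
protocol the honest parties use independent private coins, exchange finitely
many authenticated broadcast messages, and compute their outputs. We write $M$
for the transcript and $V=(E^N,M)$ for Eve's view. Two distributions are
{\sl $\eps$-close} if the probabilities they give to any event differ by at
most $\eps$. This remains true when the same randomized map is applied to both.

The outputs of two or three parties form an {\sl $\eps$-key} of $k\geq1$ bits
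if, jointly with $V$, they are $\eps$-close to an ideal key, that is, to copies
of one uniform $k$-bit string independent of $V$. A protocol
{\sl $\eps$-creates} $N$ samples of $P$ if it starts from private coins alone,
and its outputs and transcript are $\eps$-close to $(A^N,B^N,C^N,\tilde M)$.
Here the samples are drawn from $P$, and $\tilde M$ is some randomized function
of $E^N$. In words, the discussion must reveal no more than $E^N$ does
\cite{RW}. As in Ref.~\cite{ACM}, $P$ has bound information when
\begin{enumerate}
\item no two parties, even helped by the third, can obtain an $\eps$-key with
$\eps\to0$, however large $N$ is (this also excludes a tripartite key), and
\item no protocols $\eps$-create $N$ samples of $P$ with $\eps\to0$ as
$N\to\infty$.
\end{enumerate}

\bigskip

Let $(A,B,C)$ be uniform on the six bit strings other than $000$ and $111$. In
the distribution $P_1$, Eve holds the two integer sums
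\be
E_1=(A+B,\;A+C).
\ee
Permuting the parties cyclically gives $P_2$ and $P_3$, in which she holds
$E_2=(B+C,B+A)$ and $E_3=(C+A,C+B)$:
\begin{center}
\begin{tabular}{|ccc|c|c|c|c|}\hline
$\ A\ $&$B$&$\ C\ $&$E_1$&$E_2$&$E_3$&\ probability\ \\ \hline
1&0&0&$(1,1)$&$(0,1)$&$(1,0)$&$1/6$\\
0&1&1&$(1,1)$&$(2,1)$&$(1,2)$&$1/6$\\
0&1&0&$(1,0)$&$(1,1)$&$(0,1)$&$1/6$\\
1&0&1&$(1,2)$&$(1,1)$&$(2,1)$&$1/6$\\
0&0&1&$(0,1)$&$(1,0)$&$(1,1)$&$1/6$\\
1&1&0&$(2,1)$&$(1,2)$&$(1,1)$&$1/6$\\ \hline
\end{tabular}
\end{center}
In their uniform mixture $\Pmix$, a label $i\in\{1,2,3\}$ is drawn uniformly
and independently of $(A,B,C)$, and Eve alone receives $(i,E_i)$. Withholding
the label could only weaken her. We prove the following statements
\cite{noteACM}.
\begin{itemize}
\item[(a)] From any number of samples of a single $P_i$, no two parties can
obtain an $\eps$-key with $\eps<1/4$, even with the third party's help.
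\item[(b)] No protocol $\eps$-creates $N\geq1$ samples of $P_i$ with
$\eps<1/12$.
\item[(c)] From one sample of each of $P_1,P_2,P_3$, a public test that
succeeds with probability $1/108$ gives the three parties a perfect secret bit.
\item[(d)] From $\Pmix$ the three parties obtain an $\eps$-key at a positive
rate, with $\eps$ exponentially small in $N$.
\end{itemize}
By (a) and (b) each $P_i$ has bound information, and (c) and (d) are its
activation. By symmetry it suffices to prove (a) and (b) for $P_1$.

\bigskip

The fact about public discussion that we need is the following
\cite{noteidea}. {\sl Split the honest parties into two groups whose initial
data are independent given a variable $Z$, and let $U$ and $U'$ be outputs of
the two groups in an LOPC protocol. Then there is a randomized function $U^*$
of $(Z,M)$ such that}
\be
(U^*,U')\ \mbox{\sl has the same distribution as}\ (U,U').
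\label{imp}
\ee
To see this, let $X$ and $Y$ be the data of the two groups, private coins
included. Each message is determined by the earlier messages and its sender's
data. Hence the event $M=m$ is a condition on $X$ together with a condition on
$Y$. A product distribution conditioned on such an event is still a product. So
$X$ and $Y$, and therefore $U$ and $U'$, are independent given $(Z,M)$. Drawing
$U^*$ afresh from the distribution of $U$ given $(Z,M)$ proves (\ref{imp}).

\bigskip

We now prove (a). Given $A+B$, Clare's bit is independent of $(A,B)$. Indeed,
if the sum is $0$ or $2$ then all three bits are fixed, and if it is $1$ then
$C$ is uniform whether $(A,B)$ is $01$ or $10$. So (\ref{imp}) applies to the
splitting $C-AB$, with $Z$ the list of the $N$ sums $A+B$, which Eve knows.
Suppose that Clare's output $K$ and the output $K'$ of Alice or Bob form an
$\eps$-key. Then Eve can compute a string $K^*$ with
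\be
\Pr[K^*=K']=\Pr[K=K']\geq1-\eps .
\ee
She would guess an ideal key with probability at most $1/2$. Hence
$1-\eps\leq1/2+\eps$, that is, $\eps\geq1/4$. The same argument with the sums
$A+C$ applies to the splitting $B-AC$. Every pair of parties contains Bob or
Clare, so (a) follows \cite{noteweak}.

\bigskip

For (b), suppose that a protocol $\eps$-creates $N$ samples of $P_1$, and let
$(A,B,C)$ be its first output triple. The parties start from independent coins,
so (\ref{imp}) applies to the splitting $A-BC$ with $Z$ constant. It gives a
randomized function $A^*$ of the transcript with
\be
\Pr[A^*=B=C]=\Pr[A=B=C]\leq\eps ,
\label{form}
\ee
because $P_1$ never produces three equal bits. Now apply the same function to
$\tilde M$, with true samples of $P_1$. The event $B=C$ has probability $1/3$
and consists of the outcomes $100$ and $011$, for which Eve's symbol is the
same. Given this event, $B$ is uniform and independent of Eve's $N$ symbols,
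hence of $A^*$. So here $A^*=B=C$ has probability $1/6$. Comparison with
(\ref{form}) gives $1/6-\eps\leq\eps$, which is (b) \cite{notecost}.

\bigskip

We turn to activation. Arrange one sample of each of $P_1,P_2,P_3$ as the rows
of a $3\times3$ array, so that each party holds a column. The test has two
steps:
\begin{enumerate}
\item Each party announces whether the diagonal entry of its column differs
from both of its other entries.
\item If all three say yes, the array is accepted, and each party keeps the
common value of its two off-diagonal entries.
\end{enumerate}
Call the kept bits $a,b,c$, and write $\bar x=1-x$. An accepted array reads
\be
\begin{pmatrix}\bar a&b&c\\ a&\bar b&c\\ a&b&\bar c\end{pmatrix}.
\ee
If one of $a,b,c$ differed from the other two, the row in which it is flipped
would consist of three equal bits, and this never occurs. Therefore $a=b=c=:s$,
and the accepted arrays are exactly
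\be
\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix}
\quad\mbox{and}\quad
\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},
\ee
for $s=0$ and $s=1$. Each has probability $6^{-3}$, so the test succeeds with
probability $1/108$. In both cases Eve sees $(1,1)$ in every row and hears
``yes'' three times. Thus $s$ is a perfect secret bit, and (c) is proved.

\bigskip

For (d), run the same test on $n$ blocks of three samples of $\Pmix$. The
honest data are distributed as before, so an accepted block $j$ still gives all
three parties the same bit $s_j$. Put $s_j=0$ for a rejected block. Call a
block {\sl good} if it is accepted and its rows have the labels $1,2,3$ in this
order. Blocks are good independently, with probability $q=1/(108\cdot27)$, and
Eve's view determines which ones are. Given her view, the $s_j$ are
independent, and by (c) those of the good blocks are uniform.

The parties do not know which blocks are good, so they hash \cite{BBR}. Let
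$k=\lfloor qn/2\rfloor$. Alice broadcasts independent uniform vectors
$v_1,\ldots,v_n\in\mathbb F_2^k$, and everyone outputs
\be
K=s_1v_1+\cdots+s_nv_n\in\mathbb F_2^k .
\ee
If the vectors of the good blocks span $\mathbb F_2^k$, then $K$ is exactly
uniform given Eve's view. If they do not, some $u\neq0$ is orthogonal to all of
them. For a fixed $u\neq0$, each block is good and has $u\cdot v_j=1$ with
probability $q/2$, independently of the others. Summing over $u$, we find that
$K$ is an $\eps$-key with
\be
\eps\leq2^k(1-q/2)^n\leq2^ke^{-qn/2}\leq(2/e)^k .
\ee
Its rate $k/(3n)$ tends to $q/6>0$. This proves (d).

\bigskip

In summary, the theorem of Ref.~\cite{ACM} can be read off three bits that are
not all equal. A pairwise sum makes the remaining party independent of that
pair, so two sums rule out every key. The absence of $000$ and $111$ prevents
creation by public discussion, and it also makes the activation test free of
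errors. We have made no attempt to optimize the rates.

\bigskip

The argument uses different splittings of the parties for (a) and (b), so it
needs at least three of them. It does not decide whether bipartite bound
information can be activated, a question raised in Refs.~\cite{ACM,PA} and
again in Ref.~\cite{PGR}.

\begin{thebibliography}{99}
\bibitem{noteACM}
Flipping the $i$th party's bit in $P_i$ and renaming Eve's symbols gives the
distribution $P_i$ of Ref.~\cite{ACM}, so (a)--(c) hold for those distributions
too. The choice of splittings is taken from that paper, and forgetting one of
the two sums is the map applied there to Eve's symbol. Our test is a relative
of the repetition-code filter of Refs.~\cite{Maurer,ACM}, with length fixed at
three. Since the flipped bit depends on $i$, our mixture differs from the one
in Ref.~\cite{ACM}, and (d) concerns ours. Theirs gives weight to all eight
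strings, which is the source of the errors that must be corrected there.
\bibitem{noteweak}
The key rate also vanishes under the weaker secrecy requirement of
Ref.~\cite{Maurer}, which lets Eve learn $o(N)$ bits. Since $K$ and $K'$ are
independent given $(Z,M)$, Fano's inequality gives
$H(K|V)\leq H(K|Z,M)\leq H(K|K')\leq1+k\Pr[K\neq K']$.
\bibitem{notecost}
As observed in Ref.~\cite{ACM}, if Bob and Clare join and announce when $B=C$,
they share secret bits with Alice at rate $1/3$. The information of formation
is at least the key rate \cite{RW}, so creating $P_1$ costs at least $1/3$ of a
secret bit per sample across $A-BC$. The proof above does not use this remark.
\end{thebibliography}

\end{document}
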